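# Nested law invariant coherent risk measures for typical costs of log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $T$-stage nested Average Value-at-Risk at level $\alpha$ is bounded by the static one at level $\alpha^T$. We study the accuracy of this bound, and the nested value itself, for typical linear costs of data with an arbitrary log-concave joint density. Suppose that $\alpha\le1/2$ and that the stages have equal dimensions. Then, for every horizon and dimension, the bound on the risk premium is tight up to a factor of order $\log(1/\alpha)$ outside an exponentially small volume fraction of the costs, and this order cannot be improved. When the dimension is very large compared with the horizon, we obtain an asymptotically exact Gaussian formula for every law invariant coherent risk measure that is finite on some $L_p$, $p<\infty$. The formula follows from a multistage version of the central limit theorem for convex bodies. That theorem also covers optimal values and policies of risk averse multistage programs with Lipschitz costs driven by a fixed number of random linear factors. Its main ingredient is a thin-shell estimate for conditional expectations.

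**Key Words:** Nested risk measures, Average Value-at-Risk, log-concave distributions, central limit theorem, multistage stochastic programming

## 1 Introduction

Let $\xi=(\xi_1,\dots,\xi_T)$ be a random vector in $\mathbb R^d$ whose blocks $\xi_t\in\mathbb R^{d_t}$ are observed one after another. Denote by $\mathcal F_t$ the sigma algebra generated by $\xi_1,\dots,\xi_t$, with $\mathcal F_0$ trivial. Fix $p\in[1,\infty)$, and let $\rho$ be a real valued law invariant coherent risk measure [2] on the space $L_p$ over a nonatomic probability space. We write $\rho_t(Z)$ for the value of $\rho$ at the conditional distribution of $Z$ given $\mathcal F_t$. The nested risk measure is

$$\bar\rho^T(Z):=\rho_0\big(\rho_1(\cdots\rho_{T-1}(Z)\cdots)\big).\tag{1.1}$$

The basic example is $\mathsf{AV@R}_\alpha(Z):=\inf_{u}\{u+\alpha^{-1}\mathbb E[Z-u]_+\}$. For $\rho=\mathsf{AV@R}_\alpha$, Xin and Shapiro [25] proved that

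$$\bar\rho^T(Z)\le\mathsf{AV@R}_{\alpha^T}(Z).\tag{1.2}$$

They tested this bound on averages of independent uniform variables and of equicorrelated normal variables, and found it accurate in the independent case. In the opposite direction, even the inequality $\rho(Z)\le\bar\rho^T(Z)$ can fail, and comparing static with nested measures on scenario trees is NP-hard in general [13]. This leaves open whether the compounding of risk aversion in (1.2) is the rule or a feature of special examples.

We answer this question for log-concave data. **Except in Example 4, $\xi$ has a log-concave density, mean zero and covariance matrix $\Sigma$.** This class includes uniform distributions on convex bodies and linear autoregressions with independent log-concave innovations. No independence or Markov property is assumed. Since the mean is zero, the risk of a linear cost $\langle w,\xi\rangle$ is also its risk premium. Some costs have to be excluded from any answer: a cost depending on $\xi_1$ alone has equal nested and static risks. Our results therefore concern typical $w$.

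Denote by $D(w)$ and $U(w)$ the left and right sides of (1.2) for $Z=\langle w,\xi\rangle$. In section 3 we show that, if $\alpha\le1/2$ and $d_1=\dots=d_T$, then

$$\frac{c}{\log(1/\alpha)}\,U(w)\le D(w)\le U(w)\tag{1.3}$$

on all but a fraction $2^{-d}$ of the volume of $\{w:U(w)\le1\}$. Here $c>0$ is a universal constant, and $T$ and $d$ are arbitrary. The logarithm cannot be removed.

In sections 4 and 5 we identify the nested value in high dimension. Let $w=d^{-1/2}\Sigma^{-1/2}g$ with $g$ a standard normal vector, and let $G$ be a standard normal variable. If $d\to\infty$ and $T$ grows more slowly than a small power of $d$ (depending on $p$), then in probability

$$\bar\rho^T(\langle w,\xi\rangle)-(s_1+\dots+s_T)\,\rho(G)\to0.\tag{1.4}$$

Here $s_t^2$ is the share of the variance of $\Sigma^{-1/2}\xi$ that is resolved at stage $t$. The convergence is uniform over all log-concave distributions. We derive (1.4) from a Gaussian approximation of risk averse multistage programs (Theorem 5.1).

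For normal data, formulas of the type (1.4) are exact (cf., [25, section 5]). Engler and Lindskog [10] obtained such formulas as limits for large insurance portfolios, assuming convergence of conditional distributions. That convergence is what has to be proved here. For $T=1$ it is the central limit theorem for convex bodies of Klartag [14], which rests on the thin-shell approach of [23], [8] and [1]. The one-stage theorem does not imply (1.4), because nested risk is not continuous under convergence in distribution (cf., [20] and Example 4). Conditional limit theorems such as [11] condition on the random projections themselves, whereas we condition on a fixed subspace of arbitrary dimension. The new step is that conditional expectations of a log-concave vector inherit a thin shell. A related use of thin shells, to compare convex bodies in near-equality cases of the Brunn–Minkowski inequality, appears in [9].

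## 2 Preliminary estimates

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L_r$ norm and $W_p$ for the Wasserstein distance. The letters $c,C$ denote positive universal constants, which may change from line to line.

The risk measure $\rho$ is continuous, and it is a maximum of expectations $\mathbb E[\zeta Z]$ over a set of probability densities $\zeta$ (cf., [21]). Hence there is $K\ge1$ such that

$$\rho(|Z|)\le K\|Z\|_p\quad\text{for all }Z\in L_p.\tag{2.1}$$

It follows that $\rho$, as a function of distributions, is $K$-Lipschitz with respect to $W_p$. Let $\kappa$ be the value of $\rho$ at a symmetric $\pm1$ variable. If $\rho\ne\mathbb E$, then some dual density is nonconstant, and so $\kappa>0$. For $\mathsf{AV@R}_\alpha$ with $\alpha\le1/2$ we have $\kappa=1$. The compositions $\bar\rho^t:=\rho_0\circ\dots\circ\rho_{t-1}$ are monotone, subadditive and positively homogeneous.

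**Proposition 2.1** *For $t\le T$ and $\mathcal F_t$-measurable $Z$ it holds that $\bar\rho^t(|Z|)\le K\|Z\|_{pT}$. Moreover, for every $Z\in L_p$,*

$$\rho(Z)\ge\mathbb E[Z]+\kappa\min_{a\in\mathbb R}\mathbb E|Z-a|.\tag{2.2}$$

**Proof.** The dual representation and Jensen's inequality give $\rho(|Z|)^T\le\rho(|Z|^T)\le K\|Z\|_{pT}^T$. Applying this conditionally, we get $\|\rho_u(|Z|)\|_{pT}\le K^{1/T}\|Z\|_{pT}$ for every $u$. The first claim follows by iteration.

For the second, realize $Z$ as its quantile function on $(0,1)$ and condition on the two halves of the interval. This does not increase $\rho$ (e.g., [22, Corollary 6.30]). The resulting variable takes the values $\mathbb E[Z]\pm\min_a\mathbb E|Z-a|$ with equal probabilities. ∎

A random vector is called log-concave if it has a log-concave density on some affine subspace. Put $\mathcal E:=\{w:w^{\mathsf T}\Sigma w\le1\}$. We use the following known results.

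**(L1)** Affine images and conditional distributions of log-concave vectors are log-concave. Partial integrals of log-concave functions are log-concave (Prékopa; see [5]).

**(L2)** If $Y$ is log-concave and $Q$ is a polynomial of degree $j\le2$, then $\|Q(Y)\|_r\le Cr^j\|Q(Y)\|_1$ for $r\ge1$ (see [6]). If $Q$ is linear, then $\|Q(Y)\|_r\le C(r/q)\|Q(Y)\|_q$ for $1\le q\le r$ (see [5, section 2.4]).

**(L3)** Every log-concave $Y$, centered or not, satisfies $\|\mathrm{Cov}\,Y\|_{\rm op}\le C(\mathrm{Var}|Y|^2)^{1/2}$. This is Bobkov's isoperimetric bound [3], applied through Cheeger's inequality to linear functions.

**(L4)** The differential entropy satisfies $h(\xi)\ge\frac12\log\det\Sigma-Cd$. This is the slicing theorem of Klartag and Lehec [15].

**(L5)** For every matrix $A$, $\mathrm{Var}|A\xi|^2\le C\,\mathrm{tr}\,(A\Sigma A^{\mathsf T})^2$. For $A=\Sigma^{-1/2}$ this is the thin-shell theorem [16]. For general $A$ see [17], which builds on [7].

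**(L6)** For $1\le q\le d$, $\mathrm{vol}\{w:\|\langle w,\xi\rangle\|_q\le1\}\ge(c/\sqrt q)^d\,\mathrm{vol}(\mathcal E)$. This combines Paouris' volume estimate for centroid bodies ([19], [5, Chapter 5]) with the Bourgain–Milman inequality [4].

**(L7)** Let $f_1,f_2$ be lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals. Then there are affine maps $z:[0,1]\to\mathbb R^n$ and $\ell:[0,1]\to\mathbb R_+$ such that $\int_0^1\ell(u)^{n-1}f_i(z(u))\,du>0$ for $i=1,2$. This is the localization lemma of Lovász and Simonovits [18].

## 3 Lower bounds for nested risk measures

Define the effective number of stages by

$$\tau:=\prod_{t=1}^T(d/d_t)^{d_t/d}.$$

We have $1\le\tau\le T$, and $\tau=T$ when the blocks have equal dimensions. Let $\Gamma_t:=\mathrm{Cov}(\xi_t\,|\,\mathcal F_{t-1})$. The normal distribution maximizes entropy for a given covariance. Therefore the chain rule for entropy and (L4) give

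$$\sum_{t=1}^T\mathbb E\log\det\Gamma_t\ge\log\det\Sigma-Cd.\tag{3.1}$$

Each term is finite, since it is bounded above by Jensen's inequality.

The next result says that few linear perturbations of any fixed cost have a small nested premium.

**Theorem 3.1** *Let $\rho\ne\mathbb E$, let $Z_0\in L_p$ be $\mathcal F_T$-measurable, and put $D(w):=\bar\rho^T(Z_0+\langle w,\xi\rangle)-\mathbb E[Z_0]$. Then for all $r>0$,*

$$\mathrm{vol}\{w:D(w)\le r\}\le\Big(\frac{Cr}{\kappa\sqrt\tau}\Big)^d\mathrm{vol}(\mathcal E).\tag{3.2}$$

**Proof.** Put $V_T:=Z_0+\langle w,\xi\rangle$ and $V_{t-1}:=\rho_{t-1}(V_t)$. Let $N_t(X)$ be the $L_1$ distance from $X$ to the space of $\mathcal F_{t-1}$-measurable variables. This is a seminorm. Applying (2.2) conditionally, we obtain

$$D(w)=\sum_{t=1}^T\mathbb E[V_{t-1}-V_t]\ge\kappa\sum_{t=1}^TN_t(V_t).$$

By translation equivariance, $V_t=\sum_{u\le t}\langle w_u,\xi_u\rangle+R_t$, where $R_t$ depends on $w$ only through $w_{t+1},\dots,w_T$. Hence

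$$D(w)\ge\kappa\sum_{t=1}^TN_t\big(\langle w_t,\xi_t\rangle+R_t\big),\tag{3.3}$$

and the $t$-th term does not involve $w_1,\dots,w_{t-1}$.

For a fixed random variable $R$, the function $(a,v)\mapsto\exp\{-\kappa N_t(\langle v,\xi_t\rangle+aR)\}$ is even and log-concave. By (L1), its integral over $v\in\mathbb R^{d_t}$ is largest at $a=0$. Integrating successively over $w_1,w_2,\dots,w_T$, we get from (3.3)

$$\int e^{-D(w)}dw\le\prod_{t=1}^T\int\exp\{-\kappa N_t(\langle v,\xi_t\rangle)\}\,dv.$$

By (L1) and (L2), $N_t(\langle v,\xi_t\rangle)\ge c\,\mathbb E|\Gamma_t^{1/2}v|$. We now use Hölder's inequality in the form

$$\int e^{-\mathbb E[H(v)]}dv\le\exp\Big\{\mathbb E\log\int e^{-H(v)}dv\Big\},$$

where $H$ is a random function. Since $\int_{\mathbb R^n}e^{-|v|}dv\le(C\sqrt n)^n$, the $t$-th factor above is at most $(C\sqrt{d_t}/\kappa)^{d_t}\exp\{-\frac12\mathbb E\log\det\Gamma_t\}$. Together with (3.1) this gives

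$$\int e^{-D(w)}dw\le\Big(\frac{C}{\kappa}\sqrt{d/\tau}\Big)^d(\det\Sigma)^{-1/2}.\tag{3.4}$$

Apply (3.4) with $(d/r)Z_0$ in place of $Z_0$, and rescale $w$. It follows that $\int e^{-dD(w)/r}dw$ is at most $(r/d)^d$ times the right side of (3.4). This integral is at least $e^{-d}\,\mathrm{vol}\{D\le r\}$. Finally, $\mathrm{vol}(\mathcal E)\ge(c/\sqrt d)^d(\det\Sigma)^{-1/2}$, and (3.2) follows. ∎

From now on $Z_0=0$. By Proposition 2.1 and (L2), $D(w)\le CpK\|\langle w,\xi\rangle\|_T$. Since $T\le d$, we can use (L6) to complement (3.2):

$$\frac{c}{pK\sqrt T}\le\Big(\frac{\mathrm{vol}\{D\le1\}}{\mathrm{vol}(\mathcal E)}\Big)^{1/d}\le\frac{C}{\kappa\sqrt\tau}.\tag{3.5}$$

The static premium $\rho(\langle w,\xi\rangle)$ lies between $c\kappa$ and $CpK$ times the standard deviation of $\langle w,\xi\rangle$. Thus, for equal blocks, nesting multiplies the premium by a factor of order $\sqrt T$ in the sense of volume, for every $\rho\neq\mathbb E$.

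**Theorem 3.2** *Let $\rho=\mathsf{AV@R}_\alpha$ with $\alpha\in(0,1/2]$. Let $w$ be uniformly distributed on $\{w:U(w)\le1\}$, where $U(w):=\mathsf{AV@R}_{\alpha^T}(\langle w,\xi\rangle)$. Then for all $\varepsilon>0$,*

$$\Pr\{D(w)\le\varepsilon U(w)\}\le\Big(C\varepsilon\log(1/\alpha)\sqrt{T/\tau}\Big)^d.\tag{3.6}$$

**Proof.** Put $q:=T\log_2(1/\alpha)$, so that $q\ge T$. By Hölder's inequality and (L2),

$$U(w)\le\alpha^{-T/q}\|\langle w,\xi\rangle\|_q\le C\log(1/\alpha)\,\|\langle w,\xi\rangle\|_T.$$

Hence (L6) yields

$$\mathrm{vol}\{U\le1\}\ge\Big(\frac{c}{\sqrt T\log(1/\alpha)}\Big)^d\mathrm{vol}(\mathcal E).$$

The probability in (3.6) is at most $\mathrm{vol}\{D\le\varepsilon\}/\mathrm{vol}\{U\le1\}$. It remains to apply (3.2) with $\kappa=1$. ∎

For $\tau=T$ this proves (1.3).

## 4 Thin shells for conditional expectations

In this section $A$ is a $d\times d$ matrix and $Y:=A\xi$ is normalized by $\mathbb E|Y|^2=1$. We put

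$$\delta:=(\mathrm{Var}|Y|^2)^{1/2},\qquad m_t:=\mathbb E[Y\,|\,\mathcal F_t].$$

By (L2),

$$\big\||Y|^2-1\big\|_r\le Cr^2\delta,\qquad r\ge1.\tag{4.1}$$

Jensen's inequality transfers (4.1) to $\mathbb E[\,|Y|^2\,|\,\mathcal F_t]$, which is the sum of $|m_t|^2$ and the trace of the conditional covariance. We need the two summands to be concentrated separately. We first treat conditioning on a scalar, which can move the mean only a little. The following lemma is proved in the Appendix.

**Lemma 4.1** *Let $(X,\tilde Y)$ be log-concave, where $X$ is scalar and has a density. Then for $r\ge1$,*

$$\big\|\,|\mathbb E[\tilde Y|X]-\mathbb E[\tilde Y]|\,\big\|_r\le Cr\,\|\mathrm{Cov}\,\tilde Y\|_{\rm op}^{1/2}.$$

**Proposition 4.1** *For $r\ge2$ and $0\le t\le T$,*

$$\big\||m_t|^2-\mathbb E|m_t|^2\big\|_r\le C\big(r^2\delta^{1/2}+r^4\delta\big).\tag{4.2}$$

**Proof.** For $t=0$ there is nothing to prove, and for $t=T$ we use (4.1). Let $0<t<T$.

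*Step 1: scalar conditioning.* Let $(X,\tilde Y)$ be as in Lemma 4.1, with no normalization. Put

$$\psi:=|\mathbb E[\tilde Y|X]|^2,\qquad\mu:=\mathbb E[\tilde Y],\qquad b:=\big\||\tilde Y|^2-1\big\|_2.$$

Then $|\mu|^2\le1+b$, and $\|\mathrm{Cov}\,\tilde Y\|_{\rm op}\le Cb$ by (L3). Expanding the square around $\mu$ and using Lemma 4.1, we obtain

$$\|\psi-\mathbb E\psi\|_r\le2\big\|\psi-|\mu|^2\big\|_r\le Cr(1+b)^{1/2}b^{1/2}+Cr^2b\le C\big(rb^{1/2}+r^2b\big).$$

By (L2), $b\le C\||\tilde Y|^2-1\|_1$. Since $r\ge2$, it follows that

$$\mathbb E|\psi-\mathbb E\psi|^r\le\mathbb E[H(\tilde Y)],\tag{4.3}$$

where, with a universal constant $C_0$,

$$H(y):=C_0^r\Big(r^r\big||y|^2-1\big|^{r/2}+r^{2r}\big||y|^2-1\big|^r\Big).$$

The right side of (4.3) is linear in the distribution. This is what allows us to localize.

*Step 2: reduction to Step 1.* Write the density of $\xi$ as $f(z,z')$, where $z\in\mathbb R^n$ collects the first $t$ blocks. Let $q$ be the marginal density of $z$ and $\Omega$ the interior of its support. Denote by $\psi(z)$ and $\bar H(z)$ the values of $|m_t|^2$ and $\mathbb E[H(Y)|\mathcal F_t]$ at $z$.

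The functions $q,\psi,\bar H$ are continuous on $\Omega$ by dominated convergence. Indeed, $f$ decays exponentially and is continuous off the boundary of its support. For $z\in\Omega$, that boundary meets the fibre over $z$ in a null set.

Suppose that $\mathbb E[\psi-a]_+^r>\mathbb E[H(Y)]$ for some $a>\mathbb E\psi$. Then the functions

$$(a-\psi)\,q\qquad\text{and}\qquad\big([\psi-a]_+^r-\bar H\big)\,q$$

have positive integrals over $\Omega$. The integrals remain positive after multiplication by

$$\chi(z):=\min\{1,\;j\,\mathrm{dist}(z,\mathbb R^n\setminus\Omega_j)\},$$

where $\Omega_j$ are relatively compact open convex subsets increasing to $\Omega$, and $j$ is large. The function $\chi$ is log-concave, and the two products are continuous with compact support. Let $z(\cdot)$ and $\ell(\cdot)$ be given by (L7) for these products.

Let $(X,X')$ have density proportional to $\ell(u)^{n-1}\chi(z(u))f(z(u),z')$, $u\in[0,1]$, and put $\tilde Y:=A(z(X),X')$. Then $(X,\tilde Y)$ is log-concave, and

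$$|\mathbb E[\tilde Y|X]|^2=\psi(z(X)),\qquad\mathbb E[H(\tilde Y)|X]=\bar H(z(X)).$$

The conclusion of (L7) says that $\mathbb E[\psi(z(X))]<a$ and $\mathbb E[\psi(z(X))-a]_+^r>\mathbb E[H(\tilde Y)]$. This contradicts (4.3).

The same argument shows that $\mathbb E[a-\psi]_+^r\le\mathbb E[H(Y)]$ for $a<\mathbb E\psi$. Letting $a\to\mathbb E\psi$, we get $\mathbb E|\psi-\mathbb E\psi|^r\le2\,\mathbb E[H(Y)]$. Now (4.2) follows from (4.1). ∎

**Proposition 4.2** *Put $\Delta_t:=m_t-m_{t-1}$, $s_t^2:=\mathbb E|\Delta_t|^2$ and $\lambda_t:=\|\mathrm{Cov}(Y|\mathcal F_t)\|_{\rm op}$. Then for $r\ge2$,*

$$\|\lambda_t\|_r\le Cr^2\delta,\qquad\big\||\Delta_t|-s_t\big\|_r\le C\big(r\delta^{1/4}+r^2\delta^{1/2}\big).\tag{4.4}$$

**Proof.** Let $b_t:=\big(\mathbb E[(|Y|^2-1)^2|\mathcal F_t]\big)^{1/2}$. By (4.1), $\|b_t\|_r\le Cr^2\delta$. Applying (L3) conditionally gives $\lambda_t\le Cb_t$, which proves the first bound. We also have $|m_t|^2\le1+b_t$. Jensen's inequality and (L2), applied conditionally, therefore give

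$$\|\langle m_{t-1},\Delta_t\rangle\|_r\le\|\langle m_{t-1},Y-m_{t-1}\rangle\|_r\le Cr\big\|b_{t-1}^{1/2}+b_{t-1}\big\|_r\le C\big(r^2\delta^{1/2}+r^4\delta\big).$$

Now

$$|\Delta_t|^2=|m_t|^2-|m_{t-1}|^2-2\langle m_{t-1},\Delta_t\rangle,\qquad s_t^2=\mathbb E|m_t|^2-\mathbb E|m_{t-1}|^2.$$

By Proposition 4.1, $\||\Delta_t|^2-s_t^2\|_r\le C(r^2\delta^{1/2}+r^4\delta)$. It remains to use $\big||\Delta_t|-s_t\big|\le\big||\Delta_t|^2-s_t^2\big|^{1/2}$. ∎

## 5 Gaussian approximation of nested risk measures

Let $A_1,\dots,A_k$ be $d\times d$ matrices with $\mathbb E|A_j\xi|^2=1$, and put

$$\delta:=\max_j\big(\mathrm{Var}|A_j\xi|^2\big)^{1/2}.$$

Let $g=(g_1,\dots,g_k)$ consist of independent standard normal vectors in $\mathbb R^d$, independent of $\xi$. We regard $g$ as drawn once, before the process starts. All risk measures are computed with $g$ fixed, and $\mathbb E_g$ denotes expectation over $g$.

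The factors are the variables $\langle g_j,A_j\xi\rangle$. Their forecasts at stage $t$ form the vector

$$M_t:=\big(\mathbb E[\langle g_j,A_j\xi\rangle\,|\,\mathcal F_t]\big)_{j=1}^k,\qquad M_0=0.$$

For example, $A_j$ may select and whiten the block $\xi_j$. Then the $j$-th factor is observed at stage $j$, and (L5) gives $\delta\le C\max_jd_j^{-1/2}$.

We compare $M$ with a Gaussian process. Put

$$s_{tj}^2:=\mathbb E\big|A_j\big(\mathbb E[\xi|\mathcal F_t]-\mathbb E[\xi|\mathcal F_{t-1}]\big)\big|^2,\qquad\Lambda_t:=\mathrm{diag}(s_{t1},\dots,s_{tk}),$$

and note that $s_{tj}\le1$. With independent standard normal vectors $G_t\in\mathbb R^k$, define $B_0:=0$ and $B_t:=B_{t-1}+\Lambda_tG_t$. This is a martingale model of forecast evolution in the sense of [12].

Let $\mathcal X_0,\dots,\mathcal X_T$ be nonempty compact metric spaces. Let the cost $\varphi(x_0,\dots,x_T,y_1,\dots,y_T)$ be continuous, and $L$-Lipschitz in $y$ with respect to the norm $\max_t|y_t|$. Consider the multistage program

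$$\vartheta:=\inf\ \bar\rho^T\big(\varphi(x_0,\dots,x_T,M_1,\dots,M_T)\big),\tag{5.1}$$

where the infimum is over $\mathcal F_t$-measurable decisions $x_t\in\mathcal X_t$. Denote by $\vartheta^G$ the optimal value when $M$ is replaced by $B$, and $(\mathcal F_t)$ by the filtration of $(G_t)$. In this section $C_*$ denotes constants depending only on $p$ and $k$, and

$$\gamma:=\frac{2}{2p+k+2}.$$

**Theorem 5.1** *Suppose that $T\delta^{1/4}\le1$. There is a function $R(g)\ge0$ with*

$$\mathbb E_g[R(g)]\le C_*T\big(T\delta^{1/4}\big)^\gamma\tag{5.2}$$

*such that, simultaneously for all $g$, all $\rho$ satisfying (2.1) and all programs of the form (5.1),*

$$|\vartheta-\vartheta^G|\le K^2L\,R(g).\tag{5.3}$$

*Moreover, the dynamic programming decision rules of the Gaussian program, evaluated at $M$, give a $2K^2LR(g)$-optimal policy for (5.1).*

We need the following version of Sudakov's theorem [23]. Its proof follows the classical second moment method and is given in the Appendix.

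**Lemma 5.1** *Let $Y_1,\dots,Y_k$ be jointly distributed random vectors in $\mathbb R^d$, independent of $g$, and let $s_1,\dots,s_k\in[0,1]$. Suppose that, for some $\omega\ge0$, all $j$ and all unit vectors $v$,*

$$\big\||Y_j|-s_j\big\|_p\le\omega,\qquad\mathbb E\langle v,Y_j\rangle^2\le\omega^4.$$

*Let $\mu_g$ be the distribution of $(\langle g_j,Y_j\rangle)_{j=1}^k$ for fixed $g$. Then*

$$\mathbb E_g\,W_p\big(\mu_g,N(0,\mathrm{diag}(s_j^2))\big)\le C_*(\omega+\omega^\gamma).$$

**Proof of Theorem 5.1.** Let $\epsilon_t$ be the $W_p$ distance between $N(0,\Lambda_t^2)$ and the conditional distribution of $M_t-M_{t-1}$ given $\mathcal F_{t-1}$. Put

$$R(g):=\sum_{t=1}^T\|\epsilon_t\|_{pT}.$$

*Proof of (5.2).* Fix $t$, and let $r:=2pT$. Define

$$Y_j:=A_j\big(\mathbb E[\xi|\mathcal F_t]-\mathbb E[\xi|\mathcal F_{t-1}]\big),\qquad\lambda:=\max_j\|\mathrm{Cov}(A_j\xi|\mathcal F_{t-1})\|_{\rm op},$$

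$$\omega:=\lambda^{1/4}+\max_j\Big(\mathbb E\big[\,\big||Y_j|-s_{tj}\big|^p\,\big|\,\mathcal F_{t-1}\big]\Big)^{1/p}.$$

Condition on $\mathcal F_{t-1}$. For a unit vector $v$, the variable $\langle v,Y_j\rangle$ is a conditional expectation of a centered log-concave variable with variance at most $\lambda$. Its second moment is therefore at most $\lambda$, and by (L2) its $L_p$ norm is at most $Cp\lambda^{1/2}$.

The first of these bounds shows that Lemma 5.1 applies. The second shows that $\epsilon_t$ is a $C_*\lambda^{1/2}$-Lipschitz function of $g$. By Gaussian concentration,

$$\big(\mathbb E_g[\epsilon_t^r]\big)^{1/r}\le C_*\big(\omega+\omega^\gamma+\sqrt r\,\lambda^{1/2}\big).$$

By Proposition 4.2 and the assumption $T\delta^{1/4}\le1$,

$$\|\omega\|_r\le C_*T\delta^{1/4},\qquad\sqrt r\,\|\lambda^{1/2}\|_r\le C_*T^{3/2}\delta^{1/2}\le C_*T\delta^{1/4}.$$

Consequently $\mathbb E_g\|\epsilon_t\|_{pT}\le(\mathbb E_g\mathbb E[\epsilon_t^r])^{1/r}\le C_*(T\delta^{1/4})^\gamma$. Summing over $t$ proves (5.2).

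*Proof of (5.3).* Define the Gaussian value functions by $v_T:=\min_{x_T}\varphi$ and, with $y_0:=0$,

$$v_t(x_{<t},y_{\le t}):=\min_{x_t\in\mathcal X_t}\rho\Big(v_{t+1}\big(x_{\le t},y_{\le t},y_t+\Lambda_{t+1}G_{t+1}\big)\Big).\tag{5.4}$$

By backward induction, $v_t$ is continuous and $L$-Lipschitz in $y$. In particular the minima admit Borel selections.

For a policy of (5.1), put $V_t:=v_t(x_{<t},M_{\le t})$. Since $\rho$ is $K$-Lipschitz with respect to $W_p$,

$$\rho_t(V_{t+1})\ge V_t-KL\,\epsilon_{t+1}.$$

Monotonicity, subadditivity and Proposition 2.1 then give

$$\bar\rho^{t+1}(V_{t+1})\ge\bar\rho^t(V_t)-KL\,\bar\rho^t(\epsilon_{t+1})\ge\bar\rho^t(V_t)-K^2L\|\epsilon_{t+1}\|_{pT}.$$

The cost of the policy is at least $V_T$. Hence its nested risk is at least $v_0-K^2LR(g)$.

For the policy that uses the minimizers, the cost equals $V_T$ and $\rho_t(V_{t+1})\le V_t+KL\epsilon_{t+1}$. In the same way, its nested risk is at most $v_0+K^2LR(g)$. Finally, the same argument applied to $B$, for which all $\epsilon_t$ vanish, shows that $v_0=\vartheta^G$. ∎

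**Corollary 5.1** *Let $w:=d^{-1/2}\Sigma^{-1/2}g$, with $g$ standard normal in $\mathbb R^d$, and put*

$$s_t^2:=d^{-1}\,\mathbb E\big|\Sigma^{-1/2}\big(\mathbb E[\xi|\mathcal F_t]-\mathbb E[\xi|\mathcal F_{t-1}]\big)\big|^2,\qquad S:=s_1+\dots+s_T.$$

*If $T\le c\,d^{1/8}$, then*

$$\mathbb E_g\big|\bar\rho^T(\langle w,\xi\rangle)-S\rho(G)\big|\le C_*K^2\,T\big(Td^{-1/8}\big)^{2/(2p+3)}.\tag{5.5}$$

*Moreover, $\max\{1,c\sqrt\tau\}\le S\le\sqrt T$.*

**Proof.** Take $k=1$, $A_1=d^{-1/2}\Sigma^{-1/2}$ and $\varphi=y_T$. Then $\delta\le Cd^{-1/2}$ by (L5), and (5.4) gives $v_0=S\rho(G)$. This proves (5.5).

Since $\sum_ts_t^2=1$, we have $1\le S\le\sqrt T$. For the remaining bound we may assume that $\Sigma=I$, because multiplying $\xi$ by the inverse Cholesky factor changes neither $\mathcal F_t$ nor $s_t$. Then

$$d\,s_t^2\ge\mathbb E[\mathrm{tr}\,\Gamma_t]\ge d_t\exp\{d_t^{-1}\mathbb E\log\det\Gamma_t\}.$$

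By the weighted arithmetic-geometric mean inequality and (3.1),

$$S\ge\prod_{t=1}^T(d\,s_t/d_t)^{d_t/d}\ge c\sqrt\tau.\qquad∎$$

## 6 Discussion and examples

Corollary 5.1, applied with a single block, gives $\rho(\langle w,\xi\rangle)\to\rho(G)$ in probability. So for $\rho\ne\mathbb E$ and fixed $T$, the ratio of the nested to the static premium is asymptotically $S$. This ratio does not depend on $\rho$ and lies in $[1,\sqrt T]$. In particular, the inequality $\rho\le\bar\rho^T$, false in general, holds asymptotically for typical linear costs.

For fixed $T$ and $\alpha$, the ratio of the two sides of (1.2) is asymptotically

$$S\,\mathsf{AV@R}_\alpha(G)\big/\mathsf{AV@R}_{\alpha^T}(G).$$

For normal data with equal blocks $S=\sqrt T$. As $T\to\infty$, this ratio then tends to $\mathsf{AV@R}_\alpha(G)/\sqrt{2\log(1/\alpha)}$, which is about $0.84$ for $\alpha=0.05$.

The slicing theorem cannot be avoided in section 3. Take $T=d$ and $\rho=\mathsf{AV@R}_{1/2}$, so that $D(w)\le2\|\langle w,\xi\rangle\|_d$. The centroid body of order $d$ has volume at most $C^de^{h(\xi)}$ (see [5, Chapter 5]). By [4], $\mathrm{vol}\{D\le1\}\ge(c/d)^de^{-h(\xi)}$, and so (3.2) implies (L4).

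**Example 1** Exceptional costs exist. For independent standard normal data and $w$ the first coordinate vector, $D(w)=\mathsf{AV@R}_\alpha(G)$, while $U(w)$ grows like $\sqrt{2T\log(1/\alpha)}$.

**Example 2** The logarithm in (1.3) is necessary. Let $d=T$, and let $\xi$ have density proportional to $\exp(-\max_t|z_t|)$. If $\alpha\le1/4$ and $T\ge1/\alpha$, then (see the Appendix)

$$D(w)\le\frac{16}{\log(1/\alpha)}\,U(w)\quad\text{for every }w.\tag{6.1}$$

**Example 3** The number $S$ is not determined by the covariance matrix. Let $E_i,E_i'$, $i=1,\dots,n$, be independent standard exponential variables, and put

$$\xi_1:=\big((E_i-E_i')/\sqrt2\big)_{i},\qquad\xi_2:=\big((E_i+E_i'-2)/\sqrt2\big)_{i}.$$

Then $\Sigma=I$. Since $\mathbb E[E_i+E_i'\,|\,E_i-E_i']=|E_i-E_i'|+1$, the first stage resolves half of the variance of $\xi_2$. Thus $s_1^2=3/4$, $s_2^2=1/4$ and $S=(1+\sqrt3)/2$. Normal data with the same covariance would give $S=\sqrt2$.

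**Example 4** Log-concavity cannot be replaced by a thin-shell assumption. Let $T\ge3$ and $d_t=n$. Let $\xi_1$ be uniform on the sphere of radius $\sqrt n$, and let $J$ be a function of $\xi_1$ that is uniform on $\{2,\dots,T\}$. Given $\xi_1$, let $\xi_J$ be uniform on the sphere of radius $\sqrt{(T-1)n}$, and let the other blocks vanish.

Then $\Sigma=I$, $|\xi|$ is constant and $S=\sqrt T$. Typical linear costs are asymptotically normal as $n\to\infty$. However, only the stages $1$ and $J$ contribute to the nested risk, which tends to

$$\frac{1+\sqrt{T-1}}{\sqrt T}\,\rho(G)\le\sqrt2\,\rho(G).$$

The exponents in (5.2) and (5.5) are not claimed to be optimal. We do not know the largest growth rate of $T$ for which (1.4) remains valid. Some restriction is needed: for $T=d$ and iid coordinates, the nested risk depends on the whole distribution of $\xi_1$. In that range we have only the constant-factor estimates of section 3.

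## 7 Appendix

**Proof of Lemma 4.1.** Let $q$ be an upper semicontinuous log-concave density on $\mathbb R$, with maximum $\bar q$ attained at $u_0$. Then $(\bar q\,q(u))^{1/2}\le q((u_0+u)/2)$, and integration gives

$$\int(\bar q/q)^{1/2}\,q\,du\le2.\tag{7.1}$$

Now let $q$ be the density of $X$, and let $\sigma^2:=\|\mathrm{Cov}\,\tilde Y\|_{\rm op}$. We may assume that $\sigma>0$. For a unit vector $v$ put $Z:=\langle v,\tilde Y-\mathbb E[\tilde Y]\rangle$. By (L2) we can take $\beta=c/\sigma$ such that $\mathbb E[e^{2\beta Z}]\le2$. Also $\mathbb E[e^{\beta Z}]\ge1$ by Jensen's inequality.

Under the probability measure with density $e^{\beta Z}/\mathbb E[e^{\beta Z}]$, the pair $(X,Z)$ is again log-concave. Hence

$$q_\beta(u):=q(u)\,\mathbb E[e^{\beta Z}|X=u]\big/\mathbb E[e^{\beta Z}]$$

has a log-concave version. Let $\bar q_\beta$ be its maximum. The interval $I:=\{q_\beta\ge\bar q_\beta/16\}$ has length at most $16/\bar q_\beta$. By (7.1) for $q_\beta$ and Markov's inequality, its $q_\beta$-measure is at least $1/2$. The Cauchy–Schwarz inequality gives

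$$\tfrac12\le\mathbb E\big[e^{\beta Z}\mathbf 1_{\{X\in I\}}\big]\le\big(32\,\bar q/\bar q_\beta\big)^{1/2},$$

so that $\bar q_\beta\le128\,\bar q$. Therefore, w.p.1,

$$\beta\,\mathbb E[Z|X]\le\log\mathbb E[e^{\beta Z}|X]\le\log\big(256\,\bar q/q(X)\big).$$

The right side does not depend on $v$, and by (7.1) its $L_r$ norm is at most $Cr$. Taking the supremum over a countable dense set of unit vectors completes the proof. ∎

**Proof of Lemma 5.1.** For $\omega\ge1$ the claim follows by bounding the $p$-th moments of the two distributions. The case $\omega=0$ follows by passing to the limit. Let $0<\omega<1$, and put $\theta:=\omega^\gamma$.

Write $Y_j=|Y_j|\Theta_j$ with $|\Theta_j|=1$. Replacing $Y_j$ by $s_j\Theta_j$ changes the expected $W_p$ distance by at most $C_*\omega$. Let primes denote an independent copy. Writing $s_j\Theta_j=Y_j+(s_j-|Y_j|)\Theta_j$ and expanding, we obtain

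$$s_j^2\,\mathbb E|\langle\Theta_j,\Theta_j'\rangle|\le\omega^2(1+\omega)+2\omega^3+\omega^2\le5\omega^2.\tag{7.2}$$

Coordinates with $s_j<\theta$ can be set to zero in both distributions at a cost of $C_*\theta$. Let $J$ be the set of the remaining coordinates. Since $s_j\le1$, it suffices to compare the distribution $\nu_g$ of $(\langle g_j,\Theta_j\rangle)_{j\in J}$ with the standard normal distribution $\nu$ on $\mathbb R^J$.

For a Borel set $Q$ we have $\mathbb E_g[\nu_g(Q)]=\nu(Q)$. Given $\Theta$ and $\Theta'$, the vectors $(\langle g_j,\Theta_j\rangle)_j$ and $(\langle g_j,\Theta_j'\rangle)_j$ are jointly normal, with coordinatewise correlations $\langle\Theta_j,\Theta_j'\rangle$. Expanding $\mathbf 1_Q$ in Hermite polynomials and using (7.2), we get

$$\mathrm{Var}_g[\nu_g(Q)]\le\nu(Q)\,\mathbb E\max_{j\in J}|\langle\Theta_j,\Theta_j'\rangle|\le5k\,\omega^2\theta^{-2}\,\nu(Q).$$

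Partition $\mathbb R^J$ into cubes $Q$ of side $\theta$. In both distributions, move the mass of each cube to its center $z_Q$, at a cost of at most $\sqrt k\,\theta$. For the resulting discrete measures use the inequality $W_p^p(\mu,\mu')\le2^{p-1}\int|z|^p\,d|\mu-\mu'|$ (e.g., [24, Theorem 6.15]). This gives

$$\mathbb E_g\,W_p^p(\nu_g,\nu)\le C_*\Big(\theta^p+\frac\omega\theta\sum_Q|z_Q|^p\,\nu(Q)^{1/2}\Big)\le C_*\big(\theta^p+\omega\,\theta^{-1-k/2}\big).$$

By the choice of $\gamma$, the last two terms are equal. ∎

**Proof of (6.1).** We can write $\xi=\eta V$, where $V$ is uniform on $[-1,1]^T$, and $\eta$ is independent of $V$ with density $u^Te^{-u}/T!$ on $(0,\infty)$. Put $|w|_1:=\sum_t|w_t|$.

Choose $u_0$ with $\Pr(\eta\ge u_0)=\alpha^{T/2}$. Since $\Pr(\eta\ge u)\ge e^{-u}$, we have $u_0\ge\frac T2\log(1/\alpha)$. The event that $\eta\ge u_0$ and $w_tV_t\ge0$ for all $t$ has probability at least $\alpha^{T/2}2^{-T}\ge\alpha^T$. Conditioning on it gives

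$$U(w)\ge\tfrac14\,T\log(1/\alpha)\,|w|_1.$$

Next put $H_t:=\max\{2T,|\xi_1|,\dots,|\xi_t|\}$. Given $\mathcal F_t$, the density of $\eta$ on $(H_t,\infty)$ is proportional to $u^{T-t}e^{-u}$, whose logarithmic derivative there is at most $-1/2$. Hence $\mathbb E\big[[\eta-H_t]_+^2\,\big|\,\mathcal F_t\big]\le8$. Given also $\eta$, the variable $|\xi_{t+1}|$ is uniform on $[0,\eta]$. It follows that

$$\mathbb E[H_{t+1}-H_t\,|\,\mathcal F_t]=\mathbb E\Big[\frac{[\eta-H_t]_+^2}{2\eta}\,\Big|\,\mathcal F_t\Big]\le\frac2T.$$

Since $H_{t+1}\ge H_t$, we get $\rho_t(H_{t+1})\le H_t+2/(\alpha T)$. Therefore $\bar\rho^T(H_T)\le2T+2/\alpha\le4T$. Finally $\langle w,\xi\rangle\le|w|_1H_T$, so that $D(w)\le4T|w|_1$, and (6.1) follows. ∎
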